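# Minimax Survival Games: The Price of a Wrong Censoring Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Survival models are judged by uncensored criteria such as the Brier score (BS). Estimating these criteria takes a censoring model, and in practice the failure and censoring models are both wrong. We determine the best guarantee available to any method, for discrete time, conditionally independent censoring, and worst-case classes of $M$ models. We introduce a zero-sum survival game. For every bounded, continuous, convex criterion, its risk after $n$ observations is bounded by a formula involving the mutual information of one observation. This formula is the exact limit of the minimax risk when $(\log M)/n\to r>0$.

For summed BS, suppose that some model has excess BS at most $a$, and that its censoring hazard is off by at most $\eta$ at all times and features. Then the minimax excess BS is at most

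$$a+\Big(\sinh(\eta)\sqrt a+\sqrt{\kappa\log M/(2(n+1))}\Big)^2,$$

where $\kappa$ is an explicit positivity constant. Neither constant can be reduced in general. The first is attained for small $a$ as the numbers of bins and models grow, and the second at $a=0$ as $r\to0$. The main tool is a sharp bound on the bias of the Kaplan–Meier curve of a heterogeneous population.

## 1 Introduction

Survival analysis predicts the time to a failure from data in which some subjects leave follow-up early. Predictions are commonly evaluated by BS or Bernoulli log likelihood (BLL), which refer to the uncensored outcome. These criteria are estimated by inverse probability of censoring weighting (IPCW), which needs the censoring distribution (Graf et al., 1999; Gerds and Schumacher, 2006).

Han et al. (2021) observed that training for such criteria is circular: the failure objective needs the censoring distribution, and the censoring objective needs the failure distribution. They called this the *re-weighting dilemma* and proposed a game in which each model supplies the other's weights. When both models are correctly specified, the truth is a stationary point of their game.

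That result leaves open how good a BS can be reached with finite data and two imperfect models. It also does not say how much a censoring model is worth, or when training for BS can beat training by likelihood.

We answer these questions in the minimax sense for finite classes of discrete-time models. We first construct a game in which censoring is chosen by an adversary, within the tolerance of the censoring models. For bounded convex criteria, this game attains the exact limiting minimax risk (Theorem 1).

We then bound this value for summed BS, with sharp constants (Theorem 2). A uniform error $\eta$ in the censoring hazard multiplies the failure model's approximation error by at most $\cosh^2\eta$, and no method achieves a smaller factor for all numbers of bins and models. This holds for every $\eta$, so it includes learning under a bounded censoring hazard with no fitted censoring model.

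Two consequences bear on the dilemma. With a correct failure class, likelihood weighting already attains the best constant for BS as $(\log M)/n\to0$. With a wrong failure class, a censoring model with nearly perfect BS can still leave a factor bounded away from one.

## 2 Notation and background on Kaplan–Meier curves

**Notation.** The failure time is $T\in\{1,\dots,K,\infty\}$ and the censoring time is $C\in\{1,\dots,K\}$. We observe features $X$ and $O=(U,\Delta)$, where $U=\min(T,C)$ and $\Delta=\mathbb 1[T\le C]$. Write

$$S_t=P(T>t\mid X),\qquad G_t=P(C\ge t\mid X),\qquad u_t=(t-1)/K,$$

with $S_0=G_1=1$ and $G_{K+1}=0$. We call $\omega(X)=(S,G)$ the subject's *state*. For curves, $\|f\|^2=K^{-1}\sum_{t=1}^Kf_t^2$.

**Models.** Model $j\in\{1,\dots,M\}$ maps $x$ to a pair of curves $b_j(x)=(\tilde S,\tilde G)$. Separate classes of $M_1$ failure models and $M_2$ censoring models give $M=M_1M_2$ pairs. The maps are arbitrary measurable functions, for instance networks trained on other data. We take $M\ge2$.

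**Assumptions.** Data are i.i.d. and $T\perp C\mid X$. Given the state, $O$ therefore has law

$$P_\omega(t,1)=G_t(S_{t-1}-S_t),\qquad P_\omega(t,0)=(G_t-G_{t+1})S_t .$$

Fix a tolerance $\eta\ge0$ and a floor $1=g_1\ge\dots\ge g_K>0$. We call $\tilde G$ *$\eta$-accurate* for $G$ if

$$\Big|\log\frac{G_{t+1}}{G_t}-\log\frac{\tilde G_{t+1}}{\tilde G_t}\Big|\le\frac\eta K\quad(t<K),\qquad\quad \tilde G_te^{-\eta u_t}\ge g_t\quad(t\le K).\tag{1}$$

With follow-up scaled to unit length, the first condition says that the censoring hazard is off by at most $\eta$. The second is positivity. Together they give $G_t\ge g_t$. The floor enters our bounds through

$$\kappa=\max_{t}\frac{1-u_t}{g_t}.$$

We assume no smoothness of $S$ or $G$ in $x$.

**Kaplan–Meier curves.** Every law of $O$ equals $P_{(\hat S,\hat G)}$, where $\hat S$ is its Kaplan–Meier (KM) curve and $\hat G$ is its censoring KM curve. For the pooled law $\mathbb E P_\omega$ of a random state,

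$$\hat S_t=\prod_{s\le t}q_s,\qquad q_s=\frac{\mathbb E[G_sS_s]}{\mathbb E[G_sS_{s-1}]},\qquad \hat G_t=\prod_{s<t}\frac{\mathbb E[G_{s+1}S_s]}{\mathbb E[G_sS_s]},\tag{2}$$

with $0/0=1$. Pooling makes censoring informative, so $\hat S\ne\mathbb ES$ in general.

## 3 Survival evaluations with imperfect models

A *criterion* is a continuous function $d(f,\omega)\in[0,1]$ that is convex in the forecast $f$. Forecasts lie in a compact convex subset of a Euclidean space. For BS averaged over the $K$ horizons, the excess over the true curve is $\|f-S\|^2$. Excess negative BLL, with clipped forecasts and rescaled, is another criterion.

To describe the quality of a model, fix a compact set $\mathcal D$ of allowed pairs $(b,\omega)$. Fix also a continuous cost $c\ge0$ on $\mathcal D$ that vanishes somewhere. Model $j$ is *$a$-good* if $(b_j(X),\omega(X))\in\mathcal D$ almost surely and $\mathbb E\,c(b_j(X),\omega(X))\le a$.

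Our main case is the **Brier problem**, in which forecasts are survival curves and

$$d=\|f-S\|^2,\qquad c=\|\tilde S-S\|^2,\qquad \mathcal D=\{(b,\omega):\text{(1) holds}\}.$$

**The dilemma as a minimax problem.** The learner knows that some model is $a$-good, but not which one. The best possible guarantee is

$$\mathcal R(n,M,a)=\sup_{b_1,\dots,b_M}\ \inf_{\hat f}\ \sup_{P:\ \text{some model is $a$-good}}\ \mathbb E\,d(\hat f(X),\omega(X)).$$

The outer supremum also ranges over feature spaces. The infimum covers every method based on $n$ censored observations, including those whose output lies outside the class. In the Brier problem, $\mathcal R-a$ is what the learner loses relative to a model with error $a$.

## 4 Minimax Survival Games

The usual way to combine models is to lower the weights of those that have suffered large losses. Here the losses are unobserved, and their IPCW estimates are biased when $\eta>0$. We therefore make the weight update itself a move in a game.

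### 4.1 Definition of the game

Fix multipliers $\lambda\ge0$ and $\beta>0$. A round starts from a probability vector $w$ over models and from the models' outputs $b_1,\dots,b_M$ at one input.

The *learner* chooses a forecast $f$ and, for each possible observation $o$, a new probability vector $w'(\cdot\mid o)$. The *adversary* chooses an index $j$ with $w_j>0$ and a state $\omega$ with $(b_j,\omega)\in\mathcal D$. The learner pays

$$\ell(f,w';j,\omega)=d(f,\omega)-\lambda\,c(b_j,\omega)-\beta\,\mathbb E_{O\sim P_\omega}\log\frac{w'(j\mid O)}{w_j}.\tag{3}$$

Thus the learner can afford to do badly against model $j$ only in states where $j$ is expected to gain weight. The payoff is convex in the learner's move.

> **Algorithm 1: Playing the minimax game**
>
> **Input:** models, data, multipliers $\lambda,\beta$.
> **Initialize:** uniform weights $w^1$.
> **For** $i=1,\dots,n$: solve the round with weights $w^i$ and outputs $b_j(X_i)$, and set $w^{i+1}=w'(\cdot\mid O_i)$.
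> **Output:** $\hat f(x)=\frac1{n+1}\sum_{i=1}^{n+1}f_i(x)$, where $f_i(x)$ is the minimax forecast for weights $w^i$ and outputs $b_j(x)$.

### 4.2 The game attains the limiting minimax risk

Consider finitely valued random variables $(Q,B,\omega)$ with $(B,\omega)\in\mathcal D$, and draw $O\sim P_\omega$ given all three. Think of $B$ as the output of the good model and of $Q$ as a stratum known to the learner. Writing $I$ for mutual information, define

$$\Psi(a,r)=\sup\Big\{\min_{f(\cdot)}\mathbb E\,d(f(Q),\omega)\ :\ \mathbb E\,c(B,\omega)\le a,\ \ I(B;O\mid Q)\le r\Big\}.\tag{4}$$

This formula involves one subject and no feature space.

**Theorem 1.** *Let $d,c,\mathcal D$ be as in Section 3, and let $a\ge0$.*

1. *For all $n$ and $M$, $\ \mathcal R(n,M,a)\le\Psi\big(a,\frac{\log M}{n+1}\big)$.*
2. *If $(\log M_n)/n\to r\in(0,\infty)$, then $\mathcal R(n,M_n,a)\to\Psi(a,r)$.*

The proof is in Appendix A, where the upper bound is obtained by tuning Algorithm 1. It uses only that $O$ has finitely many values and that $P_\omega$ is continuous in $\omega$. The theorem therefore also covers other discrete observation schemes, such as interval censoring.

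### 4.3 Sharp constants for Brier games

To evaluate (4), we need to know how far pooling can move a KM curve.

**Proposition 1 (pooling inequality).** *Let $(S,G)$ be a finitely valued random state, and let one fixed $\tilde G$ be $\eta$-accurate for every value of $G$. Then the pooled KM curve (2) satisfies*

$$\|\hat S-\mathbb ES\|^2\le\sinh^2(\eta)\ \mathbb E\|S-\mathbb ES\|^2 .$$

The proof is in Appendix B. The KM curve is built from hazards, and curves that are close in BS can have very different hazards. Even so, the bound involves only the curves, and its constant does not depend on $K$.

**Theorem 2.** *Consider the Brier problem.*

1. *For all $K,n,M,\eta,g$ and $a\ge0$,*
$$\mathcal R(n,M,a)\le a+\bigg(\sinh(\eta)\sqrt a+\sqrt{\frac{\kappa\log M}{2(n+1)}}\bigg)^2 .$$
*For any $\tau>0$, run Algorithm 1 with $\lambda=1+(1+\tau)\sinh^2\eta$ and $\beta=(1+1/\tau)\kappa/2$. Its risk is at most $\lambda a+\beta\frac{\log M}{n+1}$, and it does not need to know $a$.*

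*Suppose also that $g_{t+1}/g_t\le e^{-2\eta/K}$ for $t<K$, so that the floor leaves room for hazard errors of both signs.*

2. *For every $n$ and every $a\le1/(4K\cosh^2\eta)$,*
$$\mathcal R(n,M,a)\ge a+\Big(1-\frac1M\Big)\sinh^2\!\Big(\eta-\frac\eta K\Big)\,a .$$
3. *As $r\to0$, $\ \Psi(0,r)/r\to\kappa/2$. The lower bound holds even if the censoring distribution is known.*

The proof is in Appendix C. By parts 1 and 2, the smallest approximation factor valid for all $K$ and $M$ is exactly $1+\sinh^2\eta=\cosh^2\eta$. The regret $\sinh^2(\eta)\,a$ vanishes when either model is correct, so it is a sharp form of double robustness.

The tolerance need not be fixed in advance. One can enter $N$ copies of each model with different tolerances and a common floor, at the price of replacing $\log M$ by $\log(MN)$ (Appendix C).

## 5 Consequences

### 5.1 Learning with no fitted censoring model

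Suppose we know only that the censoring hazard is at most $L$, meaning $G_{t+1}/G_t\ge e^{-L/K}$. Pair every failure model with $\tilde G_t=e^{-Lu_t/2}$. Then (1) holds with $\eta=L/2$ and $g_t=e^{-Lu_t}$, and all parts of Theorem 2 apply. With $\epsilon=e^{-L}$, the approximation factor is $(1+\epsilon)^2/(4\epsilon)$. Also $\kappa=1$ for $L\le1$, and $\kappa\le e^{L-1}/L$ otherwise.

| Follow-up bound $\epsilon$ | Factor on $a$ | Upper bound on $\kappa$ |
|---|---|---|
| 0.75 | 1.021 | 1 |
| 0.50 | 1.125 | 1 |
| 0.25 | 1.563 | 1.07 |
| 0.10 | 2.025 | 1.60 |

At $\epsilon=1/2$, perfect knowledge of censoring improves the large-sample guarantee only from $1.125a$ to $a$.

### 5.2 Likelihood suffices for a correct failure class

**Proposition 2.** *Suppose one failure model is correct and $G\ge g$ almost surely. Let $w^i$ be proportional to the failure likelihood of the first $i-1$ observations, and let $f_i=\sum_jw^i_j\tilde S_j$. Then the average of $f_1,\dots,f_{n+1}$ has expected excess BS at most $\kappa\log M/(2(n+1))$.*

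The proof is in Appendix D. This matches Theorem 2(3). For correct worst-case classes and small $r$, neither BS training nor a censoring model improves the leading constant.

Misspecification changes this. Take no censoring and $T=1$. A model predicting $T=2$ has excess BS $1/K$ and likelihood zero. Likelihood prefers the model with equal mass on $1$ and $\infty$, whose excess BS is $1/4$.

### 5.3 A good censoring BS is not enough

The censor player in the BS game of Han et al. (2021) aims for an accurate censoring curve, whereas (1) concerns the hazard. The distinction matters.

**Proposition 3.** *Take $K$ even and $g_t=e^{-2\eta u_t}$. Add to the Brier problem the restriction $\max_t|G_t-\tilde G_t|\le\eta/K$. Then*

$$\liminf_{K\to\infty}\ \liminf_{a\to0}\ \frac{\Psi(a,0)}a\ \ge\ 1+\frac{\eta^2}6 .$$

The proof is in Appendix D. The censoring model's excess BS tends to zero here, yet by Theorem 1 no method has an approximation factor tending to one.

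## 6 Related Work

**Nuisance parameters.** Oracle inequalities for IPCW and doubly robust losses contain a remainder governed by the error of a nuisance estimate (van der Laan and Dudoit, 2003; Foster and Syrgkanis, 2023). Doubly robust transformations make that remainder a product of errors (Rubin and van der Laan, 2007; Luedtke et al., 2017). Product rates are known to be optimal up to constants for several scalar targets (Balakrishnan et al., 2023; Gu, 2026). Our result concerns whole conditional curves and needs no initial estimate of the failure distribution. To our knowledge, the value (4) for censored learning and the sharp inequality in Proposition 1 are new.

**Selecting survival models.** Westling et al. (2024), like Han et al. (2021), let the two models weight each other's losses. Munch and Gerds (2024) avoid this circularity and prove an oracle inequality for the BS of the *observed* state. Jonkers et al. (2026) construct proper scores for censored observations. Our guarantees concern the uncensored criterion.

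**Aggregation.** Without censoring, Theorem 2 recovers the classical constant $1/2$ for aggregation under squared loss (Vovk, 1998). Optimal approximation factors have been studied for density estimation by Bousquet et al. (2019).

**Sources of the arguments.** Choosing the weight update by a minimax problem, and bounding that problem by mutual information, follows Lattimore and György (2021) and Foster et al. (2022). The lower bound combines Shannon's random coding with the hidden heterogeneity of Robins and Ritov (1997). Proposition 2 uses the progressive mixture argument (Yang and Barron, 1999). Proposition 1 extends the Kantorovich inequality and uses the Riccati method familiar from Hardy inequalities.

## 7 Discussion

Our bounds separate two costs of censoring. Lost follow-up costs the factor $\kappa$ in the sampling term, even when censoring is known. Uncertainty about censoring costs the factor $\cosh^2\eta$ in the approximation term.

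These results are worst-case over finite classes. For a particular network architecture, BS training may still beat likelihood, as Han et al. (2021) found empirically. We have not shown that the cross term in Theorem 2 is sharp. Algorithm 1 solves convex programs with about $2KM$ variables, and we make no claim about its running time or empirical performance. A gradient-trained game attaining $\cosh^2\eta$, and an evaluation of (4) for BLL, remain open.

## A Proof of Theorem 1

The function $\Psi$ is finite and nondecreasing. It is concave, because two laws can be mixed by recording a coin toss in $Q$. In particular it is continuous in $r>0$.

### A.1 The value of one round

Taking the supremum over finitely valued $(B,\omega)\in\mathcal D$, set

$$v=\sup\Big\{\min_f\mathbb E\,d(f,\omega)-\lambda\,\mathbb E\,c(B,\omega)-\beta I(B;O)\Big\}.$$

We claim that in every round some move has payoff (3) at most $v$ against all $(j,\omega)$.

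Restrict the learner to updates with $w'(j\mid o)\ge(1-e^{-\varepsilon})w_j$. The payoff is then continuous and convex on a compact convex set. By Sion's (1958) minimax theorem, it suffices to respond to a known, finitely supported law $\pi$ of $(J,\omega)$.

Respond with the Bayes forecast and with $w'(j\mid o)=e^{-\varepsilon}\pi(j\mid o)+(1-e^{-\varepsilon})w_j$. For $B=b_J$,

$$\mathbb E\log\frac{w'(J\mid O)}{w_J}\ \ge\ I(J;O)+\mathrm{KL}(\pi_J\,\|\,w)-\varepsilon\ \ge\ I(B;O)-\varepsilon .$$

The restricted game thus has value at most $v+\beta\varepsilon$. Let $\varepsilon\to0$ and take a limit point of the optimal moves. Each payoff is lower semicontinuous in the move, which proves the claim.

The move can be chosen measurably. The Arsenin–Kunugui theorem says that a Borel set with $\sigma$-compact sections has a Borel projection and a Borel selector (Kechris, 1995, Theorem 18.18). Apply it first to the adversary's choices with payoff above $v$, and then to the compact sets of moves that admit no such choice.

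### A.2 Upper bound

Let model $j$ be $a$-good, and add an independent $(n+1)$-st observation for the analysis. Condition on the past and on $X_i$, and apply the claim to $(j,\omega(X_i))$. By induction, $w^i_j>0$ almost surely, $\log w^i_j$ is integrable, and

$$\mathbb E\,d(f_i(X_i),\omega(X_i))\le v+\lambda a+\beta\,\mathbb E\log(w^{i+1}_j/w^i_j).$$

The logarithms telescope to at most $\log M$. Since $f_i$ is independent of $X_i$ and $d$ is convex,

$$\mathbb E\,d(\hat f(X),\omega(X))\le v+\lambda a+\beta r,\qquad r=\frac{\log M}{n+1}.\tag{5}$$

For $a>0$, let $(\lambda,\beta)\ge0$ be a supergradient of $\Psi$ at $(a,r)$. Every $(B,\omega)$ satisfies

$$\min_f\mathbb E\,d\ \le\ \Psi(\mathbb Ec,I(B;O))\ \le\ \Psi(a,r)+\lambda(\mathbb Ec-a)+\beta(I(B;O)-r).$$

Hence $v+\lambda a+\beta r\le\Psi(a,r)$. If $\beta=0$, replace it by an arbitrarily small positive number, which does not increase $v$.

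For $a=0$, shrink $\mathcal D$ to $\{c=0\}$. Neither $\mathcal R$ nor $\Psi$ then depends on $a$, so the previous case applies.

### A.3 Lower bound

Fix $(Q,B,\omega)$ with $\mathbb Ec\le a$ and $I(B;O\mid Q)<r$. Let $k$ be the number of values of $B$.

**The class.** The features are $X=(Q,B_1,\dots,B_M,A,\xi)$. Given $Q$, the $B_j$ are i.i.d. copies of $B$. Independently, $A$ is uniform on $\{1,\dots,N\}$ and $\xi$ is uniform on $[0,1)$. Model $j$ outputs $B_j$.

**The prior.** Draw an index $J$ uniformly, and draw independent uniform shifts $\theta_1,\dots,\theta_N\in[0,1)$. Set

$$\omega(X)=\Phi\big(Q,B_J,(\xi+\theta_A)\bmod1\big),$$

where $\Phi(q,b,\cdot)$ maps the uniform law to the law of $\omega$ given $(q,b)$. For every $(J,\theta)$, the triple $(Q,B_J,\omega(X))$ has the prescribed law, so model $J$ is $a$-good.

As $N\to\infty$, the $n$ training values and the test value of $A$ are distinct with probability tending to one. On that event, the shifted uniforms are i.i.d. and independent of $J$ and the features. So $\mathcal R$ is at least the Bayes risk of the experiment in which each state is drawn afresh given $(Q,B_J)$.

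**The posterior.** In that experiment the posterior of $J$ is $p_j=L_j/(M\bar L)$, where

$$L_j=\prod_{i=1}^n\frac{P(O_i\mid Q_i,B_{j,i})}{P(O_i\mid Q_i)},\qquad \bar L=\frac1M\sum_jL_j .$$

Here $\bar L$ is the density of the data relative to the law in which $O_i$ depends only on $Q_i$. Hence $P(\bar L\le\varepsilon)\le\varepsilon$. By the law of large numbers, $n^{-1}\log L_J\to I(B;O\mid Q)<r$. Thus $p_J\to0$ in probability, and $\mathbb E\sum_jp_j^2=\mathbb Ep_J\to0$.

At the test point, the posterior law of $B_J$ is $\sum_jp_j\delta_{B_j}$. Given $Q$, the test outputs $B_j$ are i.i.d. and independent of $p$. By Cauchy–Schwarz, the expected total variation distance of this posterior from the law of $B$ given $Q$ is at most

$$\tfrac12\Big(k\,\mathbb E\sum_jp_j^2\Big)^{1/2}\longrightarrow0.$$

The same bound holds for the distance between the posterior law of the state and its law given $Q$. Since $0\le d\le1$, the Bayes risk is at least $\min_{f(\cdot)}\mathbb E\,d(f(Q),\omega)-o(1)$.

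It follows that $\liminf\mathcal R\ge\Psi(a,r')$ for every $r'<r$. Continuity in $r$ and the upper bound finish the proof. ∎

## B Proof of Proposition 1

### B.1 A Kantorovich inequality with a slope

**Lemma 1.** *Let $z\ge0$, $\mathsf c=\cosh z$ and $\mathsf s=\sinh z$. Let $\rho\in[e^{-z},e^z]$ and $\mu\in[-1,1]$ be random, and let $m=\mathbb E\rho$. For a real constant $\alpha$, put $y=\rho(\alpha+\mu)$. Then*

$$\mathbb E\rho^2\le\mathsf c^2m^2,\qquad \mathbb Ey^2\le(\mathsf c|\mathbb Ey|+\mathsf sm)^2+\mathsf c^2m^2 .$$

*Proof.* From $\rho^2+1\le2\mathsf c\rho$ we get $\mathbb E\rho^2\le2\mathsf cm-1\le\mathsf c^2m^2$, which is Kantorovich's inequality.

Put $\nu=\alpha+\mu$ and $\gamma=\alpha^2+1$. We claim that

$$\rho\nu^2+\gamma/\rho\le2\mathsf c(\alpha\nu+1)+2\mathsf s|\alpha| .$$

The left side minus the right side is convex in $\rho$ and in $\mu$ separately. So it suffices to check the four corners $\rho=\mathsf c\pm\mathsf s$, $\mu\in\{-1,1\}$. There the left side equals

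$$\mathsf c(\nu^2+\gamma)\pm\mathsf s(\nu^2-\gamma)=2\mathsf c(\alpha\nu+1)\pm2\mathsf s\alpha\mu ,$$

which proves the claim. Multiply by $\rho$ and take expectations:

$$\mathbb Ey^2+\alpha^2+1\le2|\alpha|(\mathsf c|\mathbb Ey|+\mathsf sm)+2\mathsf cm .$$

Apply $2xx'\le x^2+x'^2$ to both terms on the right. ∎

### B.2 A differential inequality

If $\eta=0$, then $G$ is deterministic and (2) gives $\hat S=\mathbb ES$. Assume $\eta>0$.

Put $\delta=\eta/K$ and $z_t=(t-1)\delta$. Let $\rho(z_t)=G_t/\tilde G_t$, and interpolate $\log\rho$ linearly on $[0,z_K]$. Then $\rho(0)=1$, and by (1) the slope $\mu=\rho'/\rho$ lies in $[-1,1]$. Hence $\rho(z)\in[e^{-z},e^z]$.

Let $R=\rho/\mathbb E\rho$, so that $R'=R(\mu-\mathbb E[R\mu])$. For reals $Z$ and $V$, the variable $ZR+VR'$ has mean $Z$, and

$$\mathbb E(ZR+VR')^2\le(\mathsf c|Z|+\mathsf s|V|)^2+\mathsf c^2V^2 .$$

For $V\ne0$ this is the second part of Lemma 1 with $\alpha=Z/V-\mathbb E[R\mu]$. For $V=0$ it is the first part.

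Define the quadratic form

$$\mathcal L(Y)=\cosh^2(\eta)(\mathbb EY)^2-\mathbb EY^2=\sinh^2(\eta)(\mathbb EY)^2-\operatorname{Var}Y,$$

and let $D(z)=\cosh^2\eta-\mathsf c^2>0$. The bounds above give

$$\mathcal L(VR)\ge DV^2,$$

$$\mathcal L(ZR+VR')\ge DZ^2-2\mathsf{cs}|ZV|-(\mathsf c^2+\mathsf s^2)V^2\ge-\Big(\frac{\mathsf c^2\mathsf s^2}D+\mathsf c^2+\mathsf s^2\Big)V^2 .$$

The function $h=\mathsf{cs}/D$ satisfies $(h'-h^2)D=\mathsf c^2\mathsf s^2/D+\mathsf c^2+\mathsf s^2$. Let $V(z)$ be a differentiable deterministic function and $Y=VR$. Taking $Z=V'+hV$, we obtain, between grid points,

$$\mathcal L(Y')+\big(h\,\mathcal L(Y)\big)'=\mathcal L(Y'+hY)+(h'-h^2)\,\mathcal L(Y)\ge0 .\tag{6}$$

Also $h(0)=0$, and

$$0\le h(z)=\frac{\sinh2z}{2\sinh(\eta+z)\sinh(\eta-z)}\le\frac1{2(\eta-z)}.$$

In particular $\delta h(z_K)\le1/2$.

### B.3 Summing over bins

Let $e_t=S_t-\hat S_t$, $R_t=R(z_t)$ and $h_t=h(z_t)$. Recall $q_t\in[0,1]$ from (2). Define numbers $V_t$ and random variables $W_t$ backwards by

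$$V_K=\mathbb Ee_K,\qquad V_t=\mathbb Ee_t+q_{t+1}V_{t+1},$$

$$W_K=V_KR_K,\qquad W_t=V_tR_t-q_{t+1}V_{t+1}R_{t+1}.$$

Then $\mathbb EW_t=\mathbb Ee_t$. Put $l_t=\mathcal L(V_tR_t)\ge0$.

For $t<K$, let $V(z)$ run linearly from $V_t$ to $q_{t+1}V_{t+1}$ on $[z_t,z_{t+1}]$, and let $Y=VR$. Then $W_t=-\int Y'$, and $\mathbb EY'=V'$ is constant. Therefore

$$(\mathbb EW_t)^2=\delta\int(\mathbb EY')^2,\qquad \mathbb EW_t^2\le\delta\int\mathbb EY'^2 .$$

By (6),

$$\mathcal L(W_t)\ge\delta\int\mathcal L(Y')\ge\delta(h_tl_t-q_{t+1}^2h_{t+1}l_{t+1})\ge\delta(h_tl_t-h_{t+1}l_{t+1}).$$

Sum over $t<K$ and add $\mathcal L(W_K)=l_K$. This gives $\sum_t\mathcal L(W_t)\ge(1-\delta h_K)l_K\ge0$, that is,

$$\sum_t\operatorname{Var}W_t\le\sinh^2(\eta)\sum_t(\mathbb Ee_t)^2.\tag{7}$$

Since $R_t$ is proportional to $G_t$, the definition of $q_t$ gives

$$\mathbb E[R_t(e_t-q_te_{t-1})]=\mathbb E[R_t(S_t-q_tS_{t-1})]=0 .$$

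Multiply by $V_t$ and sum, using $e_0=0$, to get $\sum_t\mathbb E[W_te_t]=0$. By Cauchy–Schwarz and (7),

$$\sum_t(\mathbb Ee_t)^2=-\sum_t\operatorname{Cov}(W_t,S_t)\le\sinh(\eta)\Big(\sum_t(\mathbb Ee_t)^2\Big)^{1/2}\Big(\sum_t\operatorname{Var}S_t\Big)^{1/2}.$$

This is the proposition. ∎

## C Proof of Theorem 2

### C.1 Pinsker's inequality under censoring

**Lemma 2.** *If $G\ge g$, then every $(S',G')$ satisfies $\|S-S'\|^2\le\frac\kappa2\,\mathrm{KL}(P_{(S,G)}\|P_{(S',G')})$.*

*Proof.* Let $k_t\ge0$ be $S_{t-1}$ times the Bernoulli KL divergence between the two failure hazards at $t$. By the chain rule, $\sum_{s\le t}k_s$ is the divergence between the two laws of $\min(T,t+1)$. By Pinsker's inequality, it is at least $2(S_t-S'_t)^2$. Averaging over $t$ gives

$$2\|S-S'\|^2\le\sum_s(1-u_s)k_s\le\kappa\sum_sG_sk_s .$$

By the chain rule again, the divergence between the observed laws is $\sum_sG_sk_s$ plus nonnegative censoring terms. ∎

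### C.2 Part 1

Take any $(Q,B,\omega)$ that is feasible in (4), and let $\bar S=\mathbb E[S\mid Q,B]$. Let $(\hat S,\hat G)$ be the KM curves of the law of $O$ given $(Q,B)$. Let $f(Q)$ be the KM curve of the law of $O$ given $Q$.

Since $\tilde S$ is a function of $B$, we have $\mathbb E\|S-\bar S\|^2\le a$. Given $(Q,B)$, the curve $\tilde G$ is fixed, so Proposition 1 gives

$$\mathbb E\|\bar S-\hat S\|^2\le\sinh^2(\eta)\,a.$$

Each factor of $\hat G$ in (2) is either $1$ or a weighted average of the ratios $G_{s+1}/G_s$. By (1), $\hat G_t\ge\tilde G_te^{-\eta u_t}\ge g_t$. Lemma 2 then gives

$$\mathbb E\|\hat S-f(Q)\|^2\le\frac\kappa2I(B;O\mid Q).$$

By orthogonality and the triangle inequality,

$$\mathbb E\|S-f(Q)\|^2=\mathbb E\|S-\bar S\|^2+\mathbb E\|\bar S-f(Q)\|^2\le a+\big(\sinh(\eta)\sqrt a+\sqrt{\kappa r/2}\big)^2.\tag{8}$$

This bounds $\Psi(a,r)$, and Theorem 1 gives the first claim.

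For the second claim, apply $(x+x')^2\le(1+\tau)x^2+(1+1/\tau)x'^2$ in (8). This shows that $v\le0$ for the stated multipliers, and (5) applies.

Proposition 1 was used conditionally on $B$, so each model may carry its own tolerance $\eta_j$. With $\lambda=1$ and cost $(1+(1+\tau)\sinh^2\eta_j)\|\tilde S-S\|^2$, the same argument gives $v\le0$. This justifies the remark after the theorem.

### C.3 Part 2

Let $\eta'=\eta-\eta/K$ and $\tilde G_t=g_te^{\eta u_t}$. Draw a hidden sign $\sigma\in\{-1,1\}$ with probability $e^{-\sigma\eta'}/(2\cosh\eta')$, and an independent fair sign $\zeta$. For $0\le\varepsilon\le1/2$, set

$$G_t=\tilde G_te^{\sigma\eta u_t},\qquad S_t=1\ \ (t<K),\qquad S_K=\tfrac12+\varepsilon\zeta\sigma .$$

By the condition on $g$, the curves $\tilde G$ and $G$ are nonincreasing, and (1) holds.

Take $B=(\mathbb E[S\mid\zeta],\tilde G)$. Since $\mathbb E\sigma=-\tanh\eta'$, the expected cost is $\varepsilon^2/(K\cosh^2\eta')$. The bound on $a$ lets us choose $\varepsilon$ to make this equal to $a$.

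Since $\mathbb E[\sigma G_K]=0$, the law of $O$ does not depend on $\zeta$. In the construction of Section A.3, the posterior of $J$ is therefore uniform for every $n$.

At the test point, reveal the signs $\zeta_1,\dots,\zeta_M$ behind the models' outputs. The posterior mean of $\zeta_J\sigma$ is then $-\tanh(\eta')M^{-1}\sum_j\zeta_j$. The Bayes risk is consequently at least

$$\frac{\varepsilon^2}K\Big(1-\frac{\tanh^2\eta'}M\Big)=a+\Big(1-\frac1M\Big)\sinh^2(\eta')\,a .$$

### C.4 Part 3

The upper bound is (8). For the lower bound, let $t^*$ attain the maximum defining $\kappa$. Take the known censoring curve $G=g$, with $\tilde G$ as in Part 2.

Let $S_t=1$ for $t<t^*$ and $S_t=\frac12+\varepsilon\zeta$ for $t\ge t^*$, where $\zeta$ is a fair sign. Let $B=(S,\tilde G)$. The cost is zero, and

$$\min_f\mathbb E\|S-f\|^2=(1-u_{t^*})\varepsilon^2,\qquad I(B;O)=g_{t^*}\big(2\varepsilon^2+O(\varepsilon^4)\big).$$

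The ratio tends to $\kappa/2$ as $\varepsilon\to0$. ∎

## D Proofs of Propositions 2 and 3

**Proposition 2.** The failure likelihood is $S_{U-1}-S_U$ when $\Delta=1$ and $S_U$ when $\Delta=0$. It is affine in $S$. Hence the product of the likelihoods of the forecasts $f_i(X_i)$ equals the average over models of their likelihood products. That average is at least $1/M$ times the product for the correct model.

Adding an independent $(n+1)$-st observation and taking expected logarithms gives

$$\sum_{i=1}^{n+1}\mathbb E\,\mathrm{KL}\big(P_{(S(X_i),G(X_i))}\,\big\|\,P_{(f_i(X_i),G(X_i))}\big)\le\log M .$$

Apply Lemma 2 and convexity. ∎

**Proposition 3.** Let $\tilde G_t=e^{-\eta u_t}$ and $\gamma=1-e^{-\eta/K}$. Consider two equally likely types with

$$G^\pm_t=\tilde G_t\big(1\pm\gamma\,\mathbb 1[t\text{ even}]\big).$$

Both curves are nonincreasing, satisfy (1), and lie within $\eta/K$ of $\tilde G$. Type $+$ has failure mass $\varepsilon$ in each even bin, and type $-$ has mass $\varepsilon$ in each odd bin. The remaining mass is at $\infty$.

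For this population, $\mathbb E\|S-\mathbb ES\|^2=\varepsilon^2/8$. Up to $O(\varepsilon^2)$, its pooled hazard is $\varepsilon(1+\gamma)/2$ in even bins and $\varepsilon/2$ in odd bins. Thus

$$\mathbb ES_t-\hat S_t=\tfrac12\varepsilon\gamma\lfloor t/2\rfloor+O(\varepsilon^2).$$

As $\varepsilon\to0$, the ratio $\chi=\|\hat S-\mathbb ES\|^2/\mathbb E\|S-\mathbb ES\|^2$ tends to $2\gamma^2K^{-1}\sum_t\lfloor t/2\rfloor^2$. That quantity tends to $\eta^2/6$ as $K\to\infty$.

Now define $(B,\omega)$ as follows. With probability $p$, draw $\omega$ from this population and set $B=(\mathbb ES,\tilde G)$. Otherwise set $\omega=(\hat S,\hat G)$ and $B=(\hat S,\tilde G)$. The second pair is allowed for small $\varepsilon$: it satisfies (1) by the averaging argument of Section C.2, and $\hat G\to\tilde G$ as $\varepsilon\to0$.

Both branches give the same law of $O$, so $I(B;O)=0$. The expected cost is $a=p\varepsilon^2/8$, and the variance of the curve is $a\,(1+(1-p)\chi)$. Letting $p\to0$ gives $\liminf_{a\to0}\Psi(a,0)/a\ge1+\chi$. Finally let $\varepsilon\to0$ and then $K\to\infty$. ∎
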